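# Non-Concave Penalization in Linear Mixed-Effects Models with an Unknown Random-Effect Distribution: the Exact Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized methods for selecting fixed effects in high-dimensional mixed models use the normal likelihood or a proxy for it. If the random effects are not normal, this can waste all but a fraction of order $1/m$ of the information on group-level covariates, where $m$ is the group size. We determine how much can be recovered when the random-effect distribution is unknown, in the balanced random-intercept model with $N$ groups, Gaussian covariates and possibly non-polynomial dimension. If $m=o(N^{2/3}/\log N)$, a polynomial-time SCAD estimator has the oracle property with the same efficiency as if the distribution were known, uniformly over all distributions on an interval $[-B,B]$. No method achieves this for larger groups. The best uniform efficiency converges to $1-\{1+\pi/(B\sqrt V)\}^{-2}$, where $V$ is the limit of an explicit multiple of $(m\log N)^{3/2}/N$. This follows from a sharp local information bound, which gives the smallest asymptotic variance and, for independent covariates, the exact signal strength needed for variable selection.

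## 1 Introduction

Longitudinal and multicenter studies often record far more covariates than there are subjects or centers. We consider the basic mixed model for such data, with $N$ groups of $m\ge2$ observations:
$$
y_i=X_i\beta+\mathbf 1_m b_i+e_i,\qquad i=1,\dots,N. \tag{1}
$$
The vector $\beta\in\mathbb R^p$ has support $S$ of size $s$. The random intercepts $b_i$ have distribution $G$, which also absorbs the fixed intercept, and $e_i\sim N(0,\sigma^2I_m)$. All the $X_i$, $b_i$ and $e_i$ are independent. Neither $G$ nor $\sigma$ is known.

For normal random effects, Schelldorfer, Bühlmann and van de Geer (2011) studied the $L_1$-penalized likelihood, and Fan and Li (2012) combined non-concave penalties with a proxy covariance matrix. Ghosh and Thoresen (2018) removed the proxy and obtained the oracle property for a local optimum of the penalized likelihood. They listed the effect of non-normality, and remedies for it, as an open problem. Li, Cai and Li (2022) allow sub-Gaussian random effects, but keep a quadratic loss and prove optimality against the normal model.

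The shape of $G$ matters most for covariates that are constant within groups (Zhang and Davidian, 2001), such as the baseline gene expressions analysed by Ghosh and Thoresen. For one such covariate with unit variance, the normal likelihood extracts information $1/\{\operatorname{Var}(b_i)+\sigma^2/m\}$ per group. A statistician who knows $G$ has the Fisher information $J_N$ of $G*N(0,\sigma^2/m)$. If $G$ has two atoms, so that (1) is a finite mixture of regressions, the first quantity is bounded while $J_N\sim m/\sigma^2$.

Classical theory suggests that ignorance of $G$ should cost nothing, because one can adapt to any fixed error density (Stone, 1975; Bickel, 1982). For smooth classes the cost appears only at second order (Mammen and Park, 1997; Dalalyan, Golubev and Tsybakov, 2006), although adaptation cannot be uniform over all densities (Klaassen, 1979). Recent work treats data-driven convex losses (Bradic, Fan and Wang, 2011; Feng et al., 2024) and finite-sample adaptation (Gupta, Lee and Price, 2023; Compton and Schramm, 2026). In (1), however, the only smoothness of the group-level error comes from the factor $N(0,\sigma^2/m)$, which disappears as the groups grow. To our knowledge, neither the point at which adaptation fails nor the size of the loss has been found.

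The main contribution of this paper is the answer to both questions. Let $G$ be supported on $[-B,B]$, and put
$$
\Omega=\Big(\frac{2m\log N}{3\sigma^2}\Big)^{1/2},\qquad V_N=\frac{2B\,\Omega^3}{3\pi N}. \tag{2}
$$
To study uniformity, let $G$ vary with $N$ and converge weakly to a law with Fisher information $J_0$. Suppose that $m\to\infty$, $V_N\to V$ and $J_N\to J_0+D$. Thus $D$ is the information in features of $G$ too fine to survive in the limit. We prove that the information attainable without knowing $G$ is
$$
J^*=J_0+\frac{D^2}{D+V}. \tag{3}
$$
No estimator improves on (3) in the local minimax sense, even if it is given $S$. A SCAD estimator that knows none of $S$, $G$, $B$, $J_0$ or $D$ comes arbitrarily close. It follows that uniform adaptation is possible if and only if $m=o(N^{2/3}/\log N)$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 describes the computation. Section 5 contains concluding remarks. All proofs are in the Appendix.

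## 2 Penalized Likelihood Estimation without Normality

### 2.1 Information between and within Groups

For a distribution $F$ on $\mathbb R$, let
$$
J(F)=\sup_{q\in C_c^1}\int(2q'-q^2)\,dF. \tag{4}
$$
This equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise (Huber and Ronchetti, 2009, Theorem 4.2). It is convex, weakly lower semicontinuous, non-increasing under convolution, and at least $1/\operatorname{Var}(F)$. Among laws on $[-B,B]$ its minimum is $\pi^2/B^2$, attained by $g_*(x)=B^{-1}\cos^2(\pi x/2B)$; this is Wirtinger's inequality for $\sqrt f$.

Put $h=\sigma/\sqrt m$ and let $\phi_h$ be the $N(0,h^2)$ density. Group means and deviations from them split (1) into
$$
\bar y_i=\bar x_i^T\beta+\zeta_i,\qquad w_i=W_i\beta+\tilde e_i,
$$
where $\zeta_i\sim G*\phi_h$ is independent of $\tilde e_i$. Define $\Sigma_b=E\bar x_i\bar x_i^T$, $\Sigma_w=EW_i^TW_i$ and
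$$
J_N=J_N(G)=J(G*\phi_h),\qquad \mathcal I(J)=J\Sigma_b+\sigma^{-2}\Sigma_w .
$$
For known $G$, the Fisher information for $\beta$ per group is $\mathcal I(J_N)$. A subscript $S$ denotes restriction to $S$, and $|\cdot|$ is the Euclidean norm.

### 2.2 The Adaptive Penalized Estimator

Put
$$
L=\log N,\quad K=\lceil\log L\rceil,\quad n_0=\lceil N/L\rceil,\quad r=(L\sqrt m)^{-1},\quad \eta=L^{-1/4}.
$$
Fix $\delta>0$. Let $\kappa$ be a kernel whose Fourier transform is smooth, even, $[0,1]$-valued, equal to one on $[-1-\delta/2,1+\delta/2]$, and zero outside $[-1-\delta,1+\delta]$. For a function $\mu$, write $\mu^\omega(x)=\omega\mu(\omega x)$. Truncation to $[-\Lambda,\Lambda]$ is denoted by $[\cdot]_\Lambda$.

Set aside three blocks of $n_0$ groups. Divide the others into $K$ equal folds, discarding fewer than $K$ groups. The folds form the *main sample*, of size $n\sim N$.

**Step 1 (residuals).** On block 1, let $\tilde\beta$ minimize
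$$(2n_0m)^{-1}\textstyle\sum|y_i-X_i\beta|^2+C_1(\log p/n_0)^{1/2}\|\beta\|_1 .$$
For every other group, draw an independent $u_i\sim N(0,1)$ and put $R_i=\bar y_i-\bar x_i^T\tilde\beta+ru_i$.

**Step 2 (coarse score).** On block 2, let $\hat\sigma^2$ be the average of $|w_i-W_i\tilde\beta|^2/(m-1)$, and define $\hat\Omega$ by (2) with $\hat\sigma$ in place of $\sigma$. Let $\hat q$ maximize the block average of $2q'(R_i)-q(R_i)^2$ over the class $\mathcal Q$ of polynomials of degree at most $K$ with coefficients in $[-K,K]$.

**Step 3 (fine score and shrinkage).** For fold $k$, let $\hat f_\omega(x)$ be the average of $\kappa^\omega(x-R_i)$ over the other folds. For $t\in\{0,1/K,\dots,1\}$, put
$$
q_{t,k}=\Big[(1-t)\hat q-t\,\hat f'_{\hat\Omega}\big/\hat f_{\hat\Omega L^{-3/8}}\Big]_{5\hat\Omega}, \tag{5}
$$
where a ratio with zero denominator is zero. Choose $t$ to maximize the average of
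$$2q_{t,k}(R_i)u_i/r-(1+2\eta)q_{t,k}(R_i)^2$$
over block 3. With this $t$, set $\Psi_i=q_{t,k}(R_i)$ for $i$ in fold $k$.

**Step 4 (penalized likelihood).** On the main sample, put
$$
\hat A=\frac{u^T\Psi}{nr},\qquad \hat J=\frac{n\hat A^2}{|\Psi|^2},\qquad y_i^*=\bar x_i^T\tilde\beta+\Psi_i/\hat A .
$$
The estimator $\hat\beta$ results from applying the algorithm of Section 4 to
$$
\frac1{2n}\sum_i\Big\{\hat J(y_i^*-\bar x_i^T\beta)^2+\hat\sigma^{-2}|w_i-W_i\beta|^2\Big\}+\sum_jp_\lambda(d_j|\beta_j|). \tag{6}
$$
Here $d_j^2$ is the $j$-th diagonal entry of the Hessian $\hat\Gamma$ of the quadratic part, and $\lambda=C_1(\log p/N)^{1/2}$. The penalty is SCAD (Fan and Li, 2001), with $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$.

Objective (6) is the usual penalized normal likelihood, with transformed group means whose variance is taken to be $1/\hat J$. Steps 2 and 3 use score matching (Cox, 1985; Hyvärinen, 2005) and Fourier kernels as in empirical Bayes estimation (Zhang, 1997). The smaller cutoff in the denominator of (5) lets us dispense with any lower bound on the density. Step 4 rests on the Gaussian linearization of Brillinger (1983).

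The *standard design* is $X_i=\mathbf 1_m\bar x_i^T$ with $\bar x_i\sim N(0,I_p)$. For it we also use the thresholding rule
$$
T=\tilde\beta+\frac1{n\hat A}\sum_i\bar x_i\Psi_i,\qquad \hat S=\{j:n\hat JT_j^2>2(1+L^{-1/2})\log p\}. \tag{7}
$$

## 3 Theoretical Results: Oracle Property and Optimality

Limits are taken as $N\to\infty$. The constants $C_0,C_1,B,a,\delta$ are fixed. The model, including $G$, may depend on $N$ arbitrarily, so the upper bounds are uniform.

**Assumptions on the model:**

- **(A1)** The $X_i$ are identically distributed, with jointly normal, centered entries, scaled so that $\Sigma_b+\Sigma_w/m$ has unit diagonal. For $\Sigma\in\{\Sigma_b,\Sigma_w\}$, we have $C_0^{-1}\operatorname{diag}\Sigma\preceq\Sigma\preceq C_0\operatorname{diag}\Sigma$.
- **(A2)** $C_0^{-1}\le\sigma\le C_0$ and $\int e^{b^2/C_0}dG(b)\le2$.
- **(A3)** $p\ge N$, $1\le s=o(\sqrt N)$ and $ms(\log p)L^4\le N$.

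Assumption (A1) permits both group-level covariates and covariates that vary within groups. Whenever we consider all laws on $[-B,B]$, we take $C_0\ge2B^2$, so that they satisfy (A2).

### 3.1 The Oracle Property

The first theorem shows that the estimator behaves like a normal-theory oracle estimator with between-group information $\hat J$.

**Theorem 3.1.** *Assume (A1)–(A3). Let $a\ge1+16C_0$, and let $C_1$ be large enough in terms of $C_0$. There is a constant $c>0$ such that $\hat A>0$ and $\hat J\ge c$ with probability tending to one. If $\operatorname{Var}(b_i)$ is bounded away from zero, then $\hat J\ge\{\operatorname{Var}(b_i)+h^2\}^{-1}-o_P(1)$. Further, let $J_-$ be any positive non-random sequence with $P(\hat J\ge J_-)\to1$.*

*(i) We have $(\hat\beta-\beta)^T\mathcal I(\hat J)(\hat\beta-\beta)=O_P(s\log p/N)$.*

*(ii) If $\min_{j\in S}|\beta_j|\,\mathcal I_{jj}(J_-)^{1/2}\ge(a+2)\lambda$, then $P(\operatorname{supp}\hat\beta=S)\to1$ and, for every non-zero $\alpha\in\mathbb R^s$,*
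$$
\frac{\sqrt N\,\alpha^T(\hat\beta_S-\beta_S)}{\{\alpha^T\mathcal I_S(\hat J)^{-1}\alpha\}^{1/2}}\xrightarrow{\mathcal D}N(0,1).
$$
*The same holds with $\hat\Gamma_S$ in place of $\mathcal I_S(\hat J)$.*

*(iii) In the standard design, suppose that $\log s=o(\log p)$ and $\min_{j\in S}\beta_j^2\ge(2+\epsilon)\log p/(NJ_-)$ for a fixed $\epsilon>0$. Then $P(\hat S=S)\to1$.*

In particular, nothing is lost asymptotically when $G$ is a fixed non-degenerate normal law.

### 3.2 The Information Attained

**Theorem 3.2.** *In addition, let $G$ be supported on $[-B,B]$.*

*(i) If $V_N=o(J_N)$, then $\hat J\ge(1-o_P(1))J_N$.*

*(ii) Suppose that $m\to\infty$, $G\to G_0$ weakly, $V_N\to V\in(0,\infty]$ and $J_N\to J_0+D<\infty$, where $J_0=J(G_0)$. Then*
$$
\hat J\ge J_0+\frac{D^2}{D+(1+\delta)^3V}-o_P(1).
$$

*(iii) If $G$ and $\sigma$ are known, one can replace (5) by a known function so that Theorem 3.1 holds with $\hat J\ge(1-o_P(1))J_N$, whatever the size of $V_N$.*

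Part (i) covers every $G$ when $m=o(N^{2/3}/\log N)$. For a fixed $G$ with finitely many atoms, it covers every $m$ allowed by (A3). Group-level effects are then selected at signals of order $\{\log p/(Nm)\}^{1/2}$, as if there were no random effect.

### 3.3 The Information Bound and the Critical Group Size

Fix a law $G_0$ on $[-B,B]$ with $J_0=J(G_0)<\infty$, together with $D\ge0$ and $\epsilon_0>0$. Let $\mathcal G_N$ be the set of laws $G$ on $[-B,B]$ that lie within total variation distance $\epsilon_0$ of $G_0$ and satisfy $|J_N(G)-J_0-D|\le\epsilon_0$.

**Theorem 3.3.** *Assume (A1) and $V_N\to V\in(0,\infty]$, and define $J^*$ by (3). The following hold even if $\sigma$ and the law of $X_i$ are known.*

*(i) Fix $M>0$. For every $\beta^\circ$ supported on $S$, every non-zero $\alpha\in\mathbb R^s$ and every estimator $\hat\tau$,*
$$
\liminf_N\ \sup_{G\in\mathcal G_N,\ \beta}E\min\Big\{\frac{N(\hat\tau-\alpha^T\beta_S)^2}{\alpha^T\mathcal I_S(J^*)^{-1}\alpha},\,4M^2\Big\}\ge\frac1{1+\pi^2/M^2}.
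$$
*Here $\beta$ ranges over vectors supported on $S$ with $N(\beta-\beta^\circ)^T\mathcal I(J^*)(\beta-\beta^\circ)\le M^2$.*

*(ii) In the standard design, let $p\to\infty$ and $\log s=o(\log p)$. Let all non-zero coefficients equal $\beta_\circ$, where $\beta_\circ^2\le2\rho\log p/(NJ^*)$ for a fixed $\rho<1$. Then every selection rule $\check S$ satisfies*
$$\limsup_N\ \inf_{G\in\mathcal G_N,\ |S|=s}P(\check S=S)\le\rho .$$

Since $\delta$, $\epsilon_0$ and $M$ are arbitrary, the upper and lower bounds match. Minimizing $J^*/(J_0+D)$ gives the best uniform efficiency,
$$
\operatorname{eff}(V)=1-\Big(1+\frac{\pi}{B\sqrt V}\Big)^{-2},\qquad \operatorname{eff}(0)=1,\quad\operatorname{eff}(\infty)=0 .
$$

**Corollary 3.4.** *Consider the standard design under (A2) and (A3), with $\log s=o(\log p)$ and $V_N\to V\in[0,\infty]$. For $c>0$, let $\mathcal P_N(c)$ consist of all pairs $(\beta,G)$ with $|S|=s$, $G$ supported on $[-B,B]$, and*
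$$
\min_{j\in S}\beta_j^2\ge\frac{2\log p}{c\,N J_N(G)} .
$$
*If $c<\operatorname{eff}(V)$, rule (7) with $\delta$ small enough recovers $S$ with probability tending to one, uniformly over $\mathcal P_N(c)$. If $c>\operatorname{eff}(V)$, no rule does. When $G$ and $\sigma$ are known, the critical value is $c=1$. Hence ignorance of $G$ is free if and only if $m=o(N^{2/3}/\log N)$.*

## 4 Computational Algorithm

Steps 1 and 2 are convex programs, and Step 3 needs polynomially many kernel evaluations. For (6) we use the local linear approximation of Zou and Li (2008). In the coordinates $\theta_j=d_j\beta_j$, let $\ell(\theta)$ be the quadratic part of (6).

1. Start with weights $\pi_j=\lambda$.
2. Let $\theta$ minimize $\ell(\theta)+\sum_j\pi_j|\theta_j|$.
3. Set $\pi_j=p_\lambda'(|\theta_j|)$ and return to 2. Stop after $\lceil L\rceil$ rounds.

The following lemma is a version of the contraction arguments of Zhang (2013) and Fan et al. (2018).

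**Lemma 4.1.** *Let $\ell$ be a least-squares loss with $v^T\nabla^2\ell\,v\ge\kappa_0|v|^2$ whenever $\|v\|_1\le5\sqrt s|v|$, and let $a\ge1+8/\kappa_0$.*

*(i) If $\theta^*$ is supported on $S$ and $\|\nabla\ell(\theta^*)\|_\infty\le\lambda/2$, then every iterate is within $4\lambda\sqrt s/\kappa_0$ of $\theta^*$.*

*(ii) Let $\theta^o$ minimize $\ell$ among vectors supported on $S$. If $\|\nabla\ell(\theta^o)\|_\infty\le\lambda/2$ and $\min_S|\theta_j^o|\ge(a+1)\lambda$, then the iterates equal $\theta^o$ after at most $3+\log_4(1+2\sqrt s/\kappa_0)$ rounds.*

Theorem 3.1 therefore concerns the output of a polynomial-time algorithm, rather than an unspecified local optimum.

## 5 Discussions/Concluding Remarks

Larger groups reveal finer features of the random-effect distribution, and these features carry information on the fixed effects. Learning them requires many groups. Formula (3) describes the balance. For one fixed $G$ with finite Fisher information we have $D=0$, so pointwise asymptotics cannot detect the loss.

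The exact results are limited to a single bounded random effect, equal group sizes and Gaussian covariates. We do not claim that (A3) is necessary. When $V=\infty$ we show that the best uniform efficiency tends to zero, but we do not determine its rate. The tuning constants were chosen for the proofs, and finite-sample performance has not been studied.

## Appendix: Proofs

Below, $C$ and $c$ are positive constants that may change from line to line. The abbreviation "whp" means with probability tending to one.

### A.1 Proof of Lemma 4.1

(i) Let $v=\theta-\theta^*$ for the current minimizer $\theta$. Comparing objective values gives
$$
\tfrac12v^T\nabla^2\ell\,v+\tfrac\lambda2\|v_{S^c}\|_1\le\{\tfrac32\lambda\sqrt s+|(\lambda-\pi)_{S^c}|\}\,|v| .
$$
Suppose that $|(\lambda-\pi)_{S^c}|\le\lambda\sqrt s/2$, as is true initially. Then $\|v\|_1\le5\sqrt s|v|$, and so $|v|\le4\lambda\sqrt s/\kappa_0$. Since $p_\lambda'$ is $(a-1)^{-1}$-Lipschitz, the next weights satisfy the same supposition.

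(ii) Put $\pi^o=\lambda\mathbf 1_{S^c}$ and $v=\theta-\theta^o$. Since $\nabla_S\ell(\theta^o)=0$,
$$
\tfrac12v^T\nabla^2\ell\,v+\tfrac\lambda2\|v_{S^c}\|_1\le|\pi-\pi^o|\,|v| .
$$
Initially $|\pi-\pi^o|=\lambda\sqrt s$. As before, $|v|\le2|\pi-\pi^o|/\kappa_0$, so each round divides $|\pi-\pi^o|$ by at least four. Once $|v|\le\lambda$, the next weights equal $\pi^o$ and the next $v$ is zero. ∎

### A.2 Preliminaries

*Sample covariances.* Let $\hat\Sigma$ be the sample version of $\Sigma\in\{\Sigma_b,\Sigma_w\}$ from $n'\ge n_0$ groups. The summands of $v^T\hat\Sigma v$ are non-negative Gaussian quadratic forms, hence sub-exponential with norm at most $Cv^T\Sigma v$. By Bernstein's inequality and a net argument, with probability at least $1-2e^{-x}$,
$$
|v^T(\hat\Sigma-\Sigma)v|\le C\{(k+x)/n'\}^{1/2}\,v^T\Sigma v \tag{8}
$$
for all $v$ supported on a given set of $k$ coordinates, provided $k+x\le n'$. The relative error is thus $o_P(1)$ uniformly over $2s$-sparse vectors.

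If a quadratic form is bounded in absolute value by $\epsilon$ on $2s$-sparse unit vectors, it is bounded everywhere by $27\epsilon(|v|^2+\|v\|_1^2/s)$ (Loh and Wainwright, 2012, Lemma 12). Apply this after scaling by $\operatorname{diag}\Sigma$. Whp, all positive combinations of $\hat\Sigma_b$ and $\hat\Sigma_w$, standardized by their sample or population diagonals, then satisfy the curvature condition of Lemma 4.1 with $\kappa_0=1/(2C_0)$.

*The pilot estimator.* In Step 1, the coordinates of the gradient at $\beta$ are averages of centered variables with bounded sub-exponential norm. Bernstein's inequality and Lemma 4.1(i) show that $\Delta=\beta-\tilde\beta$ satisfies, whp,
$$
|\Delta|^2\le Cs\log p/n_0\le Cr^2/L. \tag{9}
$$
It follows that $\hat\sigma/\sigma\to1$ in probability. We condition on block 1, and where needed on block 2, and assume both conclusions.

Put $\nu^2=\Delta^T\Sigma_b\Delta\le Cr^2/L$, $z_i=\bar x_i^T\Delta/\nu$ and $\gamma=\Sigma_b\Delta/\nu$. If $\nu=0$, take $\gamma=0$ and independent standard normal $z_i$. The residuals
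$$
R_i=\zeta_i+\nu z_i+ru_i
$$
are independent, with density $\tilde f=G*\phi_{\tilde h}$, where $\tilde h^2=h^2+\nu^2+r^2=h^2\{1+O(L^{-2})\}$.

*Scores.* For a density $f$ with score $\psi=-f'/f$, let $\|\cdot\|_f$ be the norm of $L^2(f)$, and put
$$
H_f(q)=-2\int qf'-\int q^2f=J(f)-\|q-\psi\|_f^2 .
$$
For $f=G*\phi_h$, the variable $h\psi$ is a conditional expectation of a standard normal variable. It is therefore sub-Gaussian with parameter one. As $h^{-2}\le CN$,
$$
\int_{|\psi|>4\sqrt L/h}\psi^2f=o(1). \tag{10}
$$
The same holds for $\tilde f$. Since $5\hat\Omega>4\sqrt L/h$, truncation at $5\hat\Omega$ reduces $H_{\tilde f}$ by at most $o(1)$. Also, $J_N\ge J(\tilde f)\ge c$ by (A2).

### A.3 Proof of Theorem 3.1

**Lower bound for $\hat J$.** Write $H=H_{\tilde f}$ and $\|\cdot\|=\|\cdot\|_{\tilde f}$. Note that $E(u_i\mid R_i)=-r\tilde f'(R_i)/\tilde f(R_i)$.

Take a fixed $q$ with $|q|\le5\hat\Omega$, and $\epsilon\in\{0,2\eta\}$. The average of $2q(R_i)u_i/r-(1+\epsilon)q(R_i)^2$ over at least $n_0$ groups has mean $H(q)-\epsilon\|q\|^2$. Splitting at $u_i^2=16L$ bounds its variance by
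$$
CL(1+\|q\|^2)/(r^2n_0)\le C(1+\|q\|^2)/L .
$$
The average is thus within $\eta(1+\|q\|^2)$ of its mean, except with probability $CL^{-1/2}$.

There are $O(K^2)$ candidates (5), and each is independent of block 3 and of its own fold. Whp, all the corresponding bounds hold. For the selected candidate, the fold average with $\epsilon=0$ is then at least its block-3 criterion minus $2\eta$. Hence, for every $t$ in the grid,
$$
\hat J\ge2\hat A-\frac{|\Psi|^2}n\ge\frac1K\sum_k\big\{H(q_{t,k})-3\eta(1+\|q_{t,k}\|^2)\big\}. \tag{11}
$$

Since $ER_i^{4K}\le(CK)^{2K}=N^{o(1)}$, the block-2 averages of $q'$ and $q^2$ are within $o_P(1)$ of their means, uniformly on $\mathcal Q$. Therefore
$$
H(\hat q)\ge\sup_{\mathcal Q}H-o_P(1). \tag{12}
$$
Comparing $\hat q$ with its multiples by numbers in $[0,1]$ also gives $\|\hat q\|^2\le H(\hat q)+o_P(1)$. So for $t=0$ the right side of (11) is at least
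$$
(1-3\eta)H(\hat q)-o_P(1). \tag{13}
$$
Taking $q(x)=cx$ in (12) shows that $\hat A>0$ and $\hat J\ge c$ whp. If $\operatorname{Var}(b_i)\ge c$, we may take $q(x)=(x-ER_i)/\operatorname{Var}(R_i)$, which gives the second claim.

The rest of the proof uses only that $\hat A>0$ and $\hat J\ge c$ whp, and that $\Psi$ is a function of the residuals and the three blocks.

**A Gaussian representation.** We have $y_i^*=\bar x_i^T\beta+\zeta_i^*$, where $\zeta^*=\Psi/\hat A-\nu z$. The Cauchy–Schwarz inequality gives $\hat J\le|u|^2/(nr^2)$. Hence $\nu^2\hat J=o_P(1)$ and $\hat J|\zeta^*|^2/n\to1$ in probability.

Let $\mathcal F$ be generated by the three blocks and $(z,u,\zeta)$. Let $\mathcal F_0\subset\mathcal F$ be generated by the three blocks and $(\nu z+ru,\zeta)$. Then $\Psi$ is $\mathcal F_0$-measurable. The Gaussian vector $z-\nu u/r$ is uncorrelated with $\nu z+ru$, and so is independent of $\mathcal F_0$. Using $u^T\Psi=nr\hat A$, we obtain
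$$
(\hat J/n)^{1/2}z^T\zeta^*=\frac{(z-\nu u/r)^T\Psi}{|\Psi|}+\nu\hat J^{1/2}\frac{n-|z|^2}{\sqrt n}=Z_1+o_P(1),
$$
where $Z_1$ is standard normal, $\mathcal F$-measurable and independent of $\mathcal F_0$.

The vectors $\bar x_i-\gamma z_i$ are independent of $\mathcal F$. So the negative gradient $\xi$ of the quadratic part of (6) at $\beta$ satisfies
$$
\sqrt n\,\xi=\hat J^{1/2}\big\{(Z_1+o_P(1))\gamma+(1+o_P(1))Z_2\big\}+Z_3. \tag{14}
$$
The two remainders are $\mathcal F$-measurable scalars. Given $\mathcal F$, we have $Z_2\sim N(0,\Sigma_b-\gamma\gamma^T)$. Given $\mathcal F$ and all covariates, $Z_3\sim N(0,\sigma^2\hat\sigma^{-4}\hat\Sigma_w)$.

**Parts (i) and (ii).** Put $\Gamma=\hat J\Sigma_b+\hat\sigma^{-2}\Sigma_w$. This matrix is $\mathcal F$-measurable, and equals $(1+o_P(1))\mathcal I(\hat J)$ in the Loewner order. Rescale the coordinates so that $\Gamma$ has unit diagonal. Its eigenvalues then lie in $[1/C_0,C_0]$, and $\max_j|d_j-1|=o_P(1)$.

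By (8) and (14), $|\xi_S|=O_P(\sqrt{s/N})$. Also, for any $O(p)$ bounded, $(s+1)$-sparse, $\mathcal F$-measurable vectors $v$, whp
$$
\max_v|v^T\xi|\le C(\log p/N)^{1/2}. \tag{15}
$$
Taking coordinate vectors and applying Lemma 4.1(i) proves (i).

The unpenalized estimator on $S$ has error $\hat\Gamma_S^{-1}\xi_S$. By (8),
$$
|\hat\Gamma_S^{-1}\xi_S-\Gamma_S^{-1}\xi_S|=O_P(s/N)=o_P(N^{-1/2}).
$$
Its gradient at $j\notin S$ is, uniformly in $j$,
$$
-\xi_j+\Gamma_{jS}\Gamma_S^{-1}\xi_S+O_P\big(\{s(s+\log p)\}^{1/2}/N\big).
$$
The remainder is $o_P(\lambda)$. By (15), for large $C_1$, both the error and the gradient are at most $\lambda/3$ in maximum norm, whp. Lemma 4.1(ii) shows that $\hat\beta$ equals this estimator, and has support $S$, whp.

For the limit law, put $v=\Gamma_S^{-1}\alpha/(\alpha^T\Gamma_S^{-1}\alpha)^{1/2}$ and $\varrho=\hat J^{1/2}v^T\gamma_S\in[-1,1]$. By (14),
$$
E\exp(\mathrm ix\sqrt n\,v^T\xi_S)=E\exp\{\mathrm ix\varrho Z_1-x^2(1-\varrho^2)/2\}+o(1).
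$$
In $\hat J^{1/2}=u^T\Psi/(r\sqrt n|\Psi|)$, replace $u$ by $E(u\mid\mathcal F_0)$. This changes the value by $O_P(1/(r\sqrt n))=o_P(1)$. Thus $\hat J/J'\to1$ in probability for some $\mathcal F_0$-measurable $J'$. Replacing $\hat J$ by $J'$ changes $\Gamma$ by a factor $1+o_P(1)$ in the Loewner order. Since $\hat J\gamma\gamma^T\preceq\Gamma$, it changes $\varrho$ by $o_P(1)$. The new $\varrho$ is independent of $Z_1$, so the characteristic function tends to $e^{-x^2/2}$. This proves (ii); the version with $\hat\Gamma_S$ follows from (8).

**Part (iii).** In the standard design, on $\{\hat A>0\}$,
$$
(n\hat J)^{1/2}(T-\beta)=|\Psi|^{-1}\sum_i(\bar x_i-u_i\Delta/r)\Psi_i .
$$
The vectors $\bar x_i-u_i\Delta/r$ are independent of $\mathcal F_0$. The right side is therefore exactly $N(0,I_p+\Delta\Delta^T/r^2)$, with variances at most $1+C/L$ by (9). A union bound, with $\log p\ge L$, shows that whp no null variable is selected. The largest coordinate over $S$ is $o_P(\sqrt{\log p})$, so whp every variable in $S$ is selected. ∎

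### A.4 Proof of Theorem 3.2

The first lemma shows that any normal mixture is nearly constant at the scale of our kernels, except on a set carrying a negligible share of its information. For $f=G*\phi_h$, define
$$
\Phi(x)=\tfrac32(1+|x|)^{-4},\qquad f^\sharp=\Phi^{1/h}*f,\qquad \mathcal A=\{f\ge L^{-2}f^\sharp\}.
$$

**Lemma A.1.** *The following hold uniformly in $G$ and $h$.*

*(a) $\int_{\mathcal A^c}f\le Ch^2J(f)/L^2$.*

*(b) If $h\omega\ge1$ and $x_0=(1+\delta/2)h\omega$, then $|(f-\kappa^\omega*f)^{(j)}|\le Ch^{-j}x_0^5e^{-x_0^2/2}f^\sharp$ for $j=0,1$.*

*(c) Suppose that $0\le\mu(x)\le C_k(1+|x|)^{-k}$ for every $k$, and $h\omega\ge L^{1/8}/2$. Then $\mu^\omega*f\le(\int\mu+o(1))f$ on $\mathcal A$.*

*Proof.* (a) We have $f^\sharp\le2f+2\vartheta$, where
$$
\vartheta(x)=\int\Phi^{1/h}(v)\{\sqrt{f(x-v)}-\sqrt{f(x)}\}^2dv .
$$
Since $\int\{\sqrt{f(x-v)}-\sqrt{f(x)}\}^2dx\le v^2J(f)/4$, we get $\int\vartheta\le Ch^2J(f)$. On $\mathcal A^c$ the first inequality gives $f\le3\vartheta/L^2$ for large $N$.

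(b) The function to be bounded is $G*(\phi_h-\kappa^\omega*\phi_h)^{(j)}$. Rescale to $h=1$. The Fourier transform of the second factor vanishes on $[-x_0,x_0]$. Elsewhere, it and its first four derivatives are bounded by $C(1+|v|)^5e^{-v^2/2}$. Fourier inversion bounds that factor by $Cx_0^5e^{-x_0^2/2}\Phi$. Finally, $\Phi\le C\Phi*\phi_1$, so $\Phi^{1/h}*G\le Cf^\sharp$.

(c) Let $|v|\le hL^{-1/12}$. Split $f(x-v)=\int\phi_h(x-v-b)\,dG(b)$ at $|x-b|=hL^{1/24}$. For $x\in\mathcal A$ this gives
$$
f(x-v)\le e^{L^{-1/24}}f(x)+Ce^{-L^{1/12}/16}f^\sharp(x)\le(1+o(1))f(x).
$$
For $|v|>hL^{-1/12}$ we have $\omega|v|\ge L^{1/24}/2$. The decay of $\mu$ then gives $\mu^\omega(v)\le L^{-3}\Phi^{1/h}(v)$ for large $N$. These $v$ contribute at most $L^{-3}f^\sharp\le f/L$. ∎

The second lemma shows that the added noise costs nothing.

**Lemma A.2.** *Let $\psi$ be the score of $f=G*\phi_h$, and put $q^\circ=[\psi]_{5\Omega}\mathbf 1_{\mathcal A}$. Then $H_{\tilde f}(q^\circ)\ge(1-o(1))J_N$. In particular, $J(\tilde f)\sim J_N$.*

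*Proof.* Write $\tilde f=f*\phi_w$, where $w=O(h/L)$, and let $\omega=L^{3/4}/h$. By its Fourier transform, $Q=\kappa^\omega*\phi_w-\kappa^\omega$ equals $(\omega w)^2\mu^\omega$, with $\mu$ in a bounded set of Schwartz functions.

Lemma A.1(b) and $\phi_w*f^\sharp\le Cf^\sharp$ give $\tilde f'-f'=Q*f'+o(1)f$ on $\mathcal A$. Moreover,
$$(Q*f')^2\le(|Q|*f)\,\big(|Q|*(f'^2/f)\big).$$
Lemma A.1(c) now yields $\int_{\mathcal A}(\tilde f'-f')^2/f=o(J_N)$, and also $\tilde f\le(1+o(1))f$ on $\mathcal A$. Hence $H_{\tilde f}(q^\circ)\ge H_f(q^\circ)-o(J_N)$. By (10) and Lemma A.1(a), $\|q^\circ-\psi\|_f^2=o(J_N)$. The last assertion follows from $H_{\tilde f}(q^\circ)\le J(\tilde f)\le J_N$. ∎

The third lemma is the sharp risk bound for (5). Let $\tilde\psi$ be the score of $\tilde f$. Condition on blocks 1 and 2, on the event $H(\hat q)\ge0$, which holds whp. Then $\|\hat q-\tilde\psi\|^2\le J_N$.

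**Lemma A.3.** *Uniformly in $t$ and $k$,*
$$
E\Big(\|q_{t,k}-\tilde\psi\|^2-(1-t)^2\|\hat q-\tilde\psi\|^2-t^2(1+\delta)^3V_N\Big)_+=o(J_N+V_N).
$$

*Proof.* In this proof write $f,\psi,h,\Omega$ for $\tilde f,\tilde\psi,\tilde h,\hat\Omega$, and define $\mathcal A$ from this $f$. Thus $h^2\Omega^2\sim2L/3$. The training sample has size $n'\sim N$. Let
$$
\mathcal A_1=\mathcal A\cap\{|x|\le B+hL\}\cap\{f\ge1/(Nh)\},\qquad \ell_N=2B+2hL .
$$
By (A3), $\ell_N\Omega^3/(3\pi N)=V_N+o(1+V_N)$. Call a quantity *negligible* if its expectation is $o(J_N+V_N)$.

*Exceptional points.* By (10), the region $|\psi|>5\Omega$ contributes negligibly to the loss. Elsewhere the squared error is at most $100\Omega^2$. The complement of $\mathcal A_1$ contributes negligibly, because
$$
\Omega^2\int_{\mathcal A_1^c}f\le CJ_N/L+2\Omega^2e^{-L^2/2}+\ell_N\Omega^2/(Nh).
$$

Let $\hat f_0$ be the denominator in (5), and put $\epsilon=L^{-1/8}$. On $\mathcal A_1$, Lemma A.1 gives $|E\hat f_0/f-1|=o(\epsilon)$ and $\operatorname{Var}\hat f_0\le C\Omega L^{-3/8}f/N$. By Chebyshev's inequality,
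$$
\Omega^2\int_{\mathcal A_1}f\;P(|\hat f_0/f-1|>\epsilon)\le CL^{-1/8}\ell_N\Omega^3/N .
$$
The points where $|\hat f_0/f-1|>\epsilon$ therefore also contribute negligibly.

*Bias of the numerator.* For $\omega=\Omega$, we have $e^{-x_0^2/2}\le N^{-1/3-\delta/6}$ in Lemma A.1(b). On $\mathcal A_1$, uniformly,
$$
\{(E\hat f_\Omega'-f')/f\}^2=o(mN^{-2/3})=o(1+V_N).
$$

*Noise of the numerator.* Put $Y_i=-(\kappa^\Omega)'(\cdot-R_i)\mathbf 1_{\mathcal A_1}/f$ and $Z=n'^{-1}\sum_i(Y_i-EY_i)$, as elements of $L^2(f)$. Parseval's identity gives $\int\kappa'^2\le(1+\delta)^3/(3\pi)$. By Lemma A.1(c),
$$
E\|Z\|^2\le E\|Y_1\|^2/n'\le(1+\delta)^3V_N+o(1+V_N).
$$
The definition of $\mathcal A_1$ gives $\|Y_i\|^2\le CNh\Omega^3$. For any $q$, the Cauchy–Schwarz inequality and Lemma A.1(c) give
$$
E\langle q,Y_1\rangle^2\le\int|(\kappa^\Omega)'|\cdot\int_{\mathcal A_1}q^2\,\big(|(\kappa^\Omega)'|*f\big)\le C\Omega^2\|q\|^2 .
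$$
So the covariance operator $\mathcal C$ of $Y_1$ has norm at most $C\Omega^2$. Consequently,
$$
\operatorname{Var}\|Z\|^2\le\frac{E\|Y_1-EY_1\|^4}{n'^3}+\frac{2\operatorname{tr}\mathcal C^2}{n'^2}\le C\frac{h\Omega^3+\Omega^2}{N}(1+V_N)=o(1+V_N),
$$
and $E\langle\hat q-\psi,Z\rangle^2\le C\Omega^2J_N/N=o(J_N)$.

*Conclusion.* At all non-exceptional points, truncation can only reduce the error. There,
$$
|q_{t,k}-\psi|\le|(1-t)(\hat q-\psi)+tZ|+2|E\hat f'_\Omega-f'|/f+2\epsilon(|\psi|+|Z|).
$$
The last two terms have negligible squared norm. Expanding the squared norm of the first term and using the bounds on $Z$ proves the lemma. ∎

We can now prove the theorem. Use $\|q\|^2\le2J_N+2\|q-\tilde\psi\|^2$ in (11). Lemmas A.2 and A.3, with Markov's inequality for the average over folds, give
$$
\hat J\ge J_N-(1-t)^2\{J_N-H(\hat q)\}-t^2(1+\delta)^3V_N-o_P(J_N+V_N) \tag{16}
$$
for any non-random $t$ in the grid. Taking $t=1$ proves (i).

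In (ii), $H(q)\to\int(2q'-q^2)\,dG_0$ for each fixed polynomial $q$. Polynomials are dense in $C^1[-B,B]$, so (4) and (12) give $H(\hat q)\ge J_0-o_P(1)$. Also, $D\ge0$ by lower semicontinuity. If $V<\infty$, let $t\to D/\{D+(1+\delta)^3V\}$ in (16). If $V=\infty$, use (13).

For (iii), set $\Psi_i=q^\circ(R_i)$. The variance bound preceding (11) and Lemma A.2 give $2\hat A-|\Psi|^2/n\ge(1-o_P(1))J_N$. The rest of Section A.3 applies unchanged. ∎

### A.5 Proof of Theorem 3.3

We place a prior on $G$, in the spirit of Pinsker (1980), and bound the Fisher information of the resulting joint law of the group errors. We use the van Trees inequality (Gill and Levit, 1995). It states that the Bayes mean squared error for one coordinate of a parameter is at least the reciprocal of the sum of the expected sample information and the prior information for that coordinate.

**The perturbations.** Fix $V'\in(0,V)$ and a small $\epsilon>0$. Let $g_0$ be the continuous density of $G_0$, and put $g=(1-\epsilon)g_0+\epsilon g_*$. Then $g>0$ on $(-B,B)$ and $J(g)\le J_0$. By lower semicontinuity, $J(g)\to J_0$ as $\epsilon\to0$. Choose $\chi\in C_c^\infty(-B,B)$ with
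$$
\chi^2\le g,\qquad \frac1{2B}\int\chi^2/g\ge1-\epsilon .
$$

Put $\omega_*=\{3\pi NV'/(2B)\}^{1/3}$ and $A_N=e^{h^2\omega_*^2/2}$. Since $(\omega_*/\Omega)^3=V'/V_N$ and $h^2\Omega^2=2L/3$, there is $c>0$ such that
$$
A_N\le N^{1/3-c},\qquad h\le C\sqrt L\,N^{-1/3}. \tag{17}
$$

Let $\tau_k$ run through the functions $B^{-1/2}\cos(\pi jx/B)$ and $B^{-1/2}\sin(\pi jx/B)$ for $1\le j\le B\omega_*/\pi$. Let $\omega_k$ be the frequency of $\tau_k$. There are $O(N^{1/3})$ of these functions, they are orthonormal on $[-B,B]$, and $\sum_k\omega_k^2\sim NV'$. Define
$$
T_\theta=\sum_k\theta_k\tau_k,\qquad U_\theta=\sum_k\theta_ke^{h^2\omega_k^2/2}\tau_k,\qquad g_\theta=g+\chi U_\theta-g\int\chi U_\theta .
$$
Then $U_\theta*\phi_h=T_\theta$. Put $f=g*\phi_h$ and $f_\theta=g_\theta*\phi_h=f+P_\theta$, where $P_\theta$ is linear in $\theta$. On the convex set $\Theta=\{\|U_\theta\|_\infty\le2/L\}$, the function $g_\theta$ is a density on $[-B,B]$. Both $g_\theta/g$ and $f_\theta/f$ are $1+O(1/L)$ there.

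We have
$$
(\chi U_\theta)*\phi_h(x)-\chi(x)T_\theta(x)=\int\{\chi(x-v)-\chi(x)\}U_\theta(x-v)\phi_h(v)\,dv .
$$
By periodicity and (17), this has $L^2[-B,B]$ norm at most $ChA_N|\theta|=o(|\theta|)$. Similarly, $\{(\chi U_\theta)*\phi_h\}'-\chi T_\theta'$ has norm at most $CA_N(1+h\omega_*)|\theta|=o(\omega_*|\theta|)$.

Take a compact interval in $(-B,B)$ whose interior contains $\operatorname{supp}\chi$. On it, $f\to g$ uniformly. Off it, $(\chi U_\theta)*\phi_h$ and its derivative are bounded by $N^C|\theta|f$ and have $L^1$ norm at most $N^Ce^{-c/h^2}|\theta|$, so that region can be ignored. Subtracting $f\int\chi U_\theta$ decreases the $L^2(1/f)$ norm of the function. It changes the derivative by at most $CA_N|\theta|$ in that norm. Hence, uniformly in $\theta$,
$$
\int\frac{P_\theta^2}f\le(1+o(1))|\theta|^2,\qquad \int\frac{P_\theta'^2}f=\int\frac{\chi^2}gT_\theta'^2+o(\omega_*^2|\theta|^2). \tag{18}
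$$

**The prior.** If $D=0$, take $\theta=0$; the conclusions (19) and (20) below are then immediate. Otherwise, first let the $\theta_k$ be independent copies of $\{D/(NV')\}^{1/2}\Xi$. Here $\Xi$ has a fixed symmetric, compactly supported density with variance one and Fisher information at most $1+\epsilon$. Note that $\omega_*^2|\theta|^2\le C$.

By (17), $U_\theta(x)$ is sub-Gaussian with variance proxy $O(N^{-2c})$. A union bound on a grid of polynomial size shows that $P(\|U_\theta\|_\infty>1/L)$ decays faster than every power of $N$. Now multiply the density of $\theta$ by
$$\min\{1,(2-L\|U_\theta\|_\infty)_+\}^2$$
and renormalize. The function being squared is $N^C$-Lipschitz and equals one outside the event just bounded. The resulting prior $\Pi$ is therefore symmetric, supported on $\Theta$, and $o(1)$-close to the product prior in total variation. Each coordinate has second moment $(1+o(1))D/(NV')$ and prior information at most $(1+\epsilon+o(1))NV'/D$.

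**Information when $G$ is known.** On $\Theta$,
$$
J(f_\theta)=(1+o(1))\Big\{J(f)+2\int\frac{f'P_\theta'}f+\int\frac{P_\theta'^2}f\Big\},
$$
and $J(f)\to J(g)$. Under the product prior, the linear term has mean zero and, by (18), variance $O(\omega_*^2/N)=o(1)$.

The quadratic form $\int(\chi^2/g)T_\theta'^2$ has a matrix of norm at most $\omega_*^2$ and size $O(N^{1/3})$. Its variance is therefore $O(N^{-1/3})$. Since $\sum_k\tau_k'^2=\sum_k\omega_k^2/(2B)$, its mean has a limit in $[(1-\epsilon)D,D]$. For $\epsilon$ small enough, it follows that
$$
\Pi(g_\theta\in\mathcal G_N)\to1. \tag{19}
$$

**Information when $G$ is unknown.** Under the prior, $(\zeta_1,\dots,\zeta_N)$ has density $\bar f=\int\prod_if_\theta(\zeta_i)\,d\Pi(\theta)$. Let $\bar J=E(\partial_1\log\bar f)^2$ be the common diagonal entry of its Fisher information matrix.

Because $f_\theta$ is affine in $\theta$, the conditional density of $\zeta_1$ given the other errors is $f_{\bar\theta}$, where $\bar\theta=E(\theta\mid\zeta_2,\dots,\zeta_N)\in\Theta$. Thus $\bar J=EJ(f_{\bar\theta})$. Since $E\bar\theta=0$ and $\chi^2\le g$, the expansion above and (18) give
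$$
\bar J\le J_0+\sum_k\omega_k^2E\bar\theta_k^2+o(1).
$$
By (18), each $\zeta_i$ carries information at most $1+o(1)$ on $\theta_k$. The van Trees inequality gives, uniformly in $k$,
$$
N E\bar\theta_k^2=NE\theta_k^2-NE(\theta_k-\bar\theta_k)^2\le\frac D{V'}-\frac1{1+(1+\epsilon)V'/D}+o(1).
$$
Hence $\limsup\bar J\le J_0+D-DV'/\{D+(1+\epsilon)V'\}$. As $\epsilon\downarrow0$ and $V'\uparrow V$, this tends to $J^*$. For any $\epsilon_1>0$ we can therefore arrange (19) together with
$$
\bar J\le(1+\epsilon_1)J^*\quad\text{for large }N. \tag{20}
$$

**Part (i).** Average the law of the data over $\Pi$. The $\bar x_i$ are centered, independent, and independent of $\zeta$. So the off-diagonal entries of the information matrix of $\bar f$ drop out, and the Fisher information for $\beta$ is $N\mathcal I(\bar J)$.

Consider the submodel
$$
\beta_S=\beta^\circ_S+x\,\frac{\mathcal I_S(J^*)^{-1}\alpha}{\{N\alpha^T\mathcal I_S(J^*)^{-1}\alpha\}^{1/2}},\qquad|x|\le M .
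$$
By (20), its information for $x$ is at most $1+\epsilon_1$. Give $x$ the cosine-squared prior, which has information $\pi^2/M^2$. The loss in the theorem has the form $\min\{(\hat x-x)^2,4M^2\}$, which is at least $([\hat x]_M-x)^2$. By the van Trees inequality, the Bayes risk is at least $1/(1+\epsilon_1+\pi^2/M^2)$. The loss is bounded, so (19) lets us discard laws outside $\mathcal G_N$. Now let $\epsilon_1\to0$.

**Part (ii).** Draw $S$ uniformly, and draw $G$ from the prior. The $w_i$ are pure noise. The vector $\bar y$ of group means has the law of $\zeta+N(0,s\beta_\circ^2I_N)$. Writing $\operatorname{Ent}$ for differential entropy, the mutual information between $S$ and the data is
$$
\operatorname{Ent}(\bar y\mid X)-\operatorname{Ent}(\zeta)\le\operatorname{Ent}(\bar y)-\operatorname{Ent}(\zeta)\le\tfrac12s\beta_\circ^2N\bar J .
$$
The last step uses de Bruijn's identity. The derivative of $\operatorname{Ent}\{\zeta+N(0,xI_N)\}$ in $x$ is half the trace of the Fisher information matrix, and this trace is non-increasing in $x$.

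By (20), the mutual information is at most $(1+\epsilon_1)\rho s\log p$. Since $\log\binom ps\sim s\log p$, Fano's inequality bounds the average success probability by $(1+\epsilon_1)\rho+o(1)$. Apply (19) and let $\epsilon_1\to0$. ∎

### A.6 Proof of Corollary 3.4

Let $0<V<\infty$. Since $(D+V)(D+J_0)\ge D(\sqrt V+\sqrt{J_0})^2$ and $J_0\ge\pi^2/B^2$,
$$
\frac{J^*}{J_0+D}=1-\frac{DV}{(D+V)(D+J_0)}\ge\operatorname{eff}(V).
$$
Equality holds when $G_0$ has density $g_*$ and $D=\pi\sqrt V/B$.

Every sequence of laws on $[-B,B]$ has a subsequence along which either $J_N\to\infty$ or the hypotheses of Theorem 3.2(ii) hold. Theorem 3.2 therefore gives
$$\hat J/J_N\ge\operatorname{eff}\{(1+\delta)^3V\}-o_P(1)$$
uniformly in $G$. For $V=0$, the same follows from Theorem 3.2(i). Theorem 3.1(iii) now proves the positive assertion.

Suppose that $c>\operatorname{eff}(V)$ and $V>0$. Use the pair $(G_0,D)$ above or, if $V=\infty$, the same $G_0$ with a large $D$. For small $\epsilon_0$ we then have $J^*<c(J_0+D-\epsilon_0)$. Put $\beta_\circ^2=2\log p/\{cN(J_0+D-\epsilon_0)\}$. Every configuration in Theorem 3.3(ii) lies in $\mathcal P_N(c)$, and that theorem applies with some $\rho<1$.

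Finally, the proof of Theorem 3.3(ii) with a prior concentrated on one $G$ has $\bar J=J_N(G)$. It excludes $c>1$ even when $G$ is known, which also covers $V=0$. For known $G$ and $\sigma$, Theorems 3.2(iii) and 3.1(iii) attain every $c<1$. ∎
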